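# A short proof of the ABCG quadratization theorem for arbitrary schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratization scheme splits each monomial of a polynomial in binary variables recursively into two smaller, possibly overlapping, monomials. Crama, Elloumi, Lambert and Rodríguez-Heck proved that the construction of Anthony, Boros, Crama and Gruber (ABCG) yields a quadratization for every such scheme. We give a shorter proof of this theorem. A single identity writes the difference between the ABCG function and the original polynomial as a sum of nonnegative terms, all of which vanish when the auxiliary variables equal the monomials they stand for. The inequality used for these terms also validates Rosenberg's construction. Finally, we show that for a polynomial consisting of one monomial, none of the ABCG weights can be lowered.

**Keywords:** pseudo-Boolean optimization; quadratization; exact penalty; reformulation.

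## 1 Introduction

Let $\mathcal M$ be a family of subsets of $[n]=\{1,\dots,n\}$, and write $x_E=\prod_{i\in E}x_i$ for $E\subseteq[n]$. We are concerned with the problem

$$(\mathrm P)\qquad \min_{x\in\{0,1\}^n} f(x)\triangleq\sum_{M\in\mathcal M}a_M\,x_M ,$$

where the coefficients $a_M$ are real. One way to solve it is to lower the degree of $f$ to two by means of auxiliary variables.

Crama, Elloumi, Lambert and Rodríguez-Heck [4] organize such reductions around *quadratization schemes*. They prove that two constructions are valid for every scheme: that of Rosenberg [8] (Theorem 4 in [4]) and that of Anthony, Boros, Crama and Gruber [2] (Theorem 5 in [4]). The second theorem is the harder one, because the terms that ABCG adds to the objective function can be negative. Its proof in [4] starts from a minimizer, extracts the multiplier of each auxiliary variable, and determines the sign of this multiplier in four cases. It then uses the agreement of these signs across monomials to modify the minimizer.

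**Our contribution.** We prove the ABCG theorem, for all schemes and with the same weights, by regrouping the terms of the objective function. Each ABCG term contains a nonnegative penalty of degree possibly larger than two. When this penalty is moved from each vertex of the scheme to its parents, the difference with $f$ becomes a sum of nonnegative terms (Equation (7)). This replaces the analysis of minimizers and multipliers. It also makes no difference whether auxiliary variables are shared between monomials. No earlier result is assumed.

**Outline of the paper.** Section 2 discusses earlier work and fixes the definitions. Section 3 proves the two theorems, the main one being Theorem 3. Section 4, which is not needed for these proofs, examines the ABCG weights. Section 5 concludes.

## 2 Literature review and basic concepts

### 2.1 Earlier work

Rosenberg [8] replaces a product of two variables by a new variable, and enforces the replacement with a quadratic penalty. Lemma 1 below is his classical argument, with the multiplier used in [4]. Boros and Gruber [3] point out that a product of more than two variables cannot be enforced directly in this way. They also show how to split a common factor off several terms of the same sign, with a weight obtained by summing their coefficients.

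Kolmogorov and Zabih [7] quadratized negative cubic monomials with one auxiliary variable, and Freedman and Drineas [6] extended this to all degrees. ABCG relies on the variant

$$-x_E=\min_{y\in\{0,1\}}\Big(2|E|-1-2\sum_{j\in E}x_j\Big)y ;$$

see [1] and the survey [5]. The penalty $p(E)$ in our proof is the slack in this formula, which is also recalled in [4] as the motivation for the construction.

The ABCG theorem was proved in [2] for schemes arising from pairwise covers. The only proof for arbitrary schemes that we know is the one in [4]. The constructions and both theorems are thus due to these authors; what we add is the regrouping (7) and the proof that it gives.

### 2.2 Definitions

The following notions are those of [2, 4].

**Definition 1 (Quadratization).** A quadratic polynomial $h(x,y)$ is a *quadratization* of $f$ if $f(x)=\min_{y\in\{0,1\}^m}h(x,y)$ for every $x\in\{0,1\}^n$. Minimizing $h$ over binary vectors is a *quadratic reformulation* of (P) if $\hat x$ solves (P) whenever $(\hat x,\hat y)$ minimizes $h$.

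**Definition 2 (Quadratization scheme).** A *scheme* for a monomial $M$ with $|M|\ge3$ is a directed acyclic graph $G_M$ whose vertices are distinct subsets of $M$, such that:

1. the *root* $M$ is the only vertex without a parent;
2. the *leaves*, that is, the vertices without children, are the singletons $\{i\}$, $i\in M$;
3. every other vertex $S$ has two children $l_M(S)$ and $r_M(S)$, which are nonempty proper subsets of $S$ with union $S$.

A *scheme for $f$* consists of one scheme $G_M$ for each $M\in\mathcal M$ with $|M|\ge 3$.

Two children may overlap, a vertex may have several parents, and a set may be split differently in the schemes of different monomials. Since $x$ is binary, Condition 3 gives

$$x_S=x_{l_M(S)}\,x_{r_M(S)}.\tag{1}$$

Let $\mathcal E_M$ be the set of vertices of $G_M$ other than the root and the leaves. Each set $E\in\bigcup_M\mathcal E_M$ receives one auxiliary binary variable $z_E$, common to all the schemes in which it occurs. We put $z_{\{i\}}=x_i$ and write $z=(x,y)$, where $y$ is the vector of auxiliary variables. We call $z$ *consistent* if $z_E=x_E$ for all these sets $E$. Every $x$ has exactly one consistent extension.

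## 3 Validity of the quadratic reformulations

### 3.1 Penalties

Both constructions keep the terms of $f$ of degree at most two, and replace each other term $a_Mx_M$ by a quadratic polynomial $h_M(z)$. Call the resulting function $h$. It is enough to prove, for each $M$ separately, that

$$h_M(z)\ge a_Mx_M\ \text{ for all binary } z,\ \text{ with equality when } z \text{ is consistent.}\tag{2}$$

Indeed, summing (2) gives $h(x,y)\ge f(x)$, with equality at the consistent extension of $x$. So $h$ is a quadratization of $f$. Moreover, if $(\hat x,\hat y)$ minimizes $h$, then $f(\hat x)\le h(\hat x,\hat y)=\min h=\min f$, so we have a quadratic reformulation of (P).

From now on, we fix $M$ and write $l,r$ for $l_M,r_M$. For each non-leaf vertex $S$ of $G_M$, let

$$d(S)\triangleq z_{l(S)}z_{r(S)}-x_S\ \in\{-1,0,1\}.$$

By (1), $d(S)=0$ if $z_E=x_E$ holds for both children $E$ of $S$.

**Lemma 1.** *Let $w$ be real, let $|d|\le1$, and let $P$ be a nonnegative integer such that $P=0$ implies $d=0$. Then $wd+|w|P\ge0$.*

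*Proof.* If $P=0$, both terms are zero. Otherwise $|w|P\ge|w|\ge|wd|$. □

### 3.2 Rosenberg's reformulation

The function $g^R$ is obtained by replacing $a_Mx_M$ with

$$\rho_M(z)\triangleq a_Mz_{l(M)}z_{r(M)}+|a_M|\sum_{E\in\mathcal E_M}q^R_M(E),$$

where $q^R_M(E)\triangleq3z_E-2z_{l(E)}z_E-2z_{r(E)}z_E+z_{l(E)}z_{r(E)}$.

**Theorem 2** ([4, Theorem 4]). *For every scheme for $f$, the function $g^R$ is a quadratization of $f$, and its minimization is a quadratic reformulation of* (P).

*Proof.* By inspection, $q^R_M(E)$ is a nonnegative integer that vanishes exactly when $z_E=z_{l(E)}z_{r(E)}$. Let $P=\sum_{E\in\mathcal E_M}q^R_M(E)$. By (1) and induction on $|E|$, we have $P=0$ if and only if $z_E=x_E$ for all $E\in\mathcal E_M$, and in that case $d(M)=0$. Since $\rho_M(z)-a_Mx_M=a_Md(M)+|a_M|P$, Lemma 1 gives (2). □

### 3.3 The ABCG reformulation

The function $g^A$ is obtained by replacing $a_Mx_M$ with

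$$\alpha_M(z)\triangleq a_Mz_{l(M)}z_{r(M)}+\sum_{E\in\mathcal E_M}\beta_M(E)\,q^A_M(E),$$

where

$$q^A_M(E)\triangleq\Big(2|E|-1-2\sum_{j\in E}x_j\Big)z_E+z_{l(E)}z_{r(E)}.$$

The nonnegative weights $\beta_M(E)$, $E\in\mathcal E_M$, are defined from the root downwards:

$$\beta_M(E)\triangleq\begin{cases}|a_M|&\text{if $E$ is a child of $M$,}\\[2pt] \sum_{S\text{ parent of }E}\beta_M(S)&\text{otherwise.}\end{cases}\tag{3}$$

A child of $M$ has no other parent. Otherwise it would be a proper subset of the other child of $M$, and the union of the two children would not be $M$. Hence, if we put $w(M)=a_M$ and $w(E)=\beta_M(E)$ for $E\in\mathcal E_M$, then (3) takes the uniform shape

$$\beta_M(E)=\sum_{S\text{ parent of }E}|w(S)|\qquad(E\in\mathcal E_M).\tag{4}$$

**Theorem 3** ([4, Theorem 5]). *For every scheme for $f$, the function $g^A$ is a quadratization of $f$, and its minimization is a quadratic reformulation of* (P).

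*Proof.* For each vertex $E\ne M$ of $G_M$, let

$$p(E)\triangleq\Big(2|E|-1-2\sum_{j\in E}x_j\Big)z_E+x_E .\tag{5}$$

This is $1-z_E$ when $x_E=1$, and a positive integer times $z_E$ when $x_E=0$. So $p(E)$ is a nonnegative integer that vanishes exactly when $z_E=x_E$. In particular, it vanishes on the leaves.

For $E\in\mathcal E_M$ we have $q^A_M(E)=d(E)+p(E)$. Therefore, with $S$ ranging over the non-leaf vertices of $G_M$,

$$\alpha_M(z)-a_Mx_M=\sum_Sw(S)\,d(S)+\sum_{E\in\mathcal E_M}\beta_M(E)\,p(E).\tag{6}$$

Substituting (4) in the last sum and grouping by parents gives

$$\alpha_M(z)-a_Mx_M=\sum_S\Big[\,w(S)\,d(S)+|w(S)|\,\big(p(l(S))+p(r(S))\big)\Big].\tag{7}$$

If $p(l(S))+p(r(S))=0$, then $d(S)=0$ by (1). So every bracket is nonnegative by Lemma 1, and every bracket is zero when $z$ is consistent. This is (2). □

**Example 1.** Abbreviate $\{1,2,3\}$ to $123$, and so on. Split $M=1234$ into $123$ and $234$, split $123$ into $12$ and $23$, and split $234$ into $23$ and $34$. With $a=a_M$, the vertex $23$ has weight $2|a|$, and the other vertices of $\mathcal E_M$ have weight $|a|$. Since $d$ vanishes on sets of size two, the right-hand side of (7) is

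$$\big[a\,d(1234)+|a|\big(p(123)+p(234)\big)\big]+|a|\big[d(123)+p(12)+p(23)\big]+|a|\big[d(234)+p(23)+p(34)\big].$$

The penalty $p(23)$ is used once by each of the two parents of $23$, which accounts for its double weight.

## 4 Minimality of the ABCG weights

Equation (7) shows that the weights (3) are sufficient. For an isolated monomial, they are also necessary.

**Proposition 4.** *Let $f=a_Mx_M$ with $|M|\ge3$ and $a_M\neq0$, let $G_M$ be a scheme, and let $b(E)$, $E\in\mathcal E_M$, be real numbers. If*

$$h(z)=a_Mz_{l(M)}z_{r(M)}+\sum_{E\in\mathcal E_M}b(E)\,q^A_M(E)$$

*is a quadratization of $f$, then $b(E)\ge\beta_M(E)$ for all $E\in\mathcal E_M$.*

*Proof.* We have $h\ge f$ at every binary point. We evaluate $h-f$ at points obtained from a consistent vector by flipping the single variable $z_E$. Among the terms $q^A_M$, all zero before the flip, only those of $E$ and of its parents can change.

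First take $x=(1,\dots,1)$ and flip $z_E$ to $0$. Then $q^A_M(E)=1$, and $q^A_M(S)=-1$ for each parent $S\ne M$ of $E$. If $E$ is not a child of $M$, this gives $b(E)\ge\sum_{S\text{ parent of }E}b(S)$. If $E$ is a child of $M$, then $M$ is its only parent, and we get $b(E)\ge a_M$.

When $E$ is a child of $M$, we can also choose $i\in E$ outside the other child. Let $x_i$ be the only zero coordinate of $x$, and flip $z_E$ to $1$. Then $f=0$ and $h=a_M+b(E)$, so $b(E)\ge-a_M$.

Thus $b$ satisfies (3) with "$\ge$" in place of equality. The claim follows by induction from the root. □

Proposition 4 makes no claim about polynomials with several monomials, where contributions to a shared variable may cancel.

## 5 Conclusion

The terms $q^A_M(E)$ can be negative, but the ABCG function is nevertheless an exact penalty function. Its penalties $p(E)$ are not quadratic in general. Their high-degree parts $x_E$ cancel against those of the terms $d(E)$, which is why they do not appear in $g^A$. Once they are restored, the validity of ABCG for every scheme follows from the same inequality as the validity of Rosenberg's construction.
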